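# KKT CONDITIONS AND THE REMOVAL OF SADDLE POINTS IN TAME NON-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much structure a problem with inequality constraints must have if its KKT conditions, written with gradients or tangential subdifferentials, characterize global minimizers. Let the feasible set be compact and equal to the closure of its interior, and let the problem be tame, for instance continuous semialgebraic or real analytic. We construct a homeomorphic change of variables and a new description of the feasible set by one non-degenerate constraint. The new data are Lipschitz and everywhere differentiable, and the KKT points are exactly the local minimizers and the interior local maximizers. No description satisfying the Mangasarian-Fromovitz qualification has fewer KKT points. For fixed constraints that satisfy this qualification and define a compact strongly Lipschitz set, we also characterize, without tameness, the uniform limits of objectives whose KKT points are all global minimizers. The gradients we construct are in general discontinuous. The method also gives, on every closed connected smooth manifold of positive dimension, an everywhere differentiable function with only two critical points.

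2020 *Mathematics Subject Classification.* 90C26, 90C46, 26B05, 58E05.

*Key words and phrases.* Karush-Kuhn-Tucker conditions, tangentially convex function, saddle point, tame optimization, mountain pass theorem.

## 1. Introduction

Consider the problem

$$\text{(P)}\qquad \min f(x)\quad\text{subject to } x\in K:=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\}.$$

Call (P) *exact* if its Karush-Kuhn-Tucker (KKT) points are precisely its global minimizers. Convex problems with a Slater point are exact, and much work has gone into finding how much of the convexity can be given up.

Lasserre [14] showed that convexity of the $g_i$ can be replaced by convexity of $K$, provided the gradients of the active constraints do not vanish. This is his non-degeneracy condition. Dutta and Lalitha [10] treated Clarke regular constraints, and Martínez-Legaz [17] treated tangentially convex constraints with a pseudoconvex objective. For differentiable data, Ho [11] replaced convexity of $K$ by a condition at one point, and convexity of $f$ by convexity of one strict level set. Sisarat, Wangkeeree and Lee [25] carried Ho's theorem over to continuous tangentially convex data. Their framework contains every differentiable function, whether or not its gradient is continuous.

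Each of these results keeps some convexity. Exactness can be restated through invexity [16], but this does not show what an exact problem looks like. For smooth data, topology imposes strong restrictions. Lower level sets keep their homotopy type between KKT levels [12], so a compact regular feasible set with a single KKT point is contractible. The mountain pass theorem, which also holds for Clarke subdifferentials [5], forces connectedness of level sets [26]. Smooth Polyak-Łojasiewicz functions on $\mathbb R^n$ are even convex for a suitable Riemannian metric [2].

We show that in the framework of [11, 17, 25] these restrictions disappear. Under the Mangasarian-Fromovitz qualification, local minimizers and interior local maximizers are always KKT points. They turn out to be the only obstructions to exactness, in two senses.

1. Suppose that $K$ is compact, $K=\operatorname{cl}\operatorname{int}K$, and the problem is tame. Then a homeomorphism of $\mathbb R^n$, together with a new description of the feasible set, removes all other KKT points. The new data are semialgebraic, Lipschitz and everywhere differentiable (Theorem 3.3). This determines which tame problems have an exact formulation satisfying the qualification (Corollary 3.5).

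2. Fix constraints that satisfy the qualification and define a compact strongly Lipschitz set. A continuous function is a uniform limit of exact objectives if and only if every component of a strict lower level set contains a global minimizer and every component of a strict upper level set meets $\partial K$ (Theorem 3.9). This covers Lasserre's setting when $K$ is compact.

We also remove all saddle points of a Morse function on a closed manifold by a perturbation with uniformly small gradient (Theorem 3.12). Hence Reeb's sphere theorem [18] and the Lusternik-Schnirelmann bound fail for everywhere differentiable functions. By contrast, the inverse function theorem remains true in that class [23].

Bruckner and Goffman [3] created differentiability by a change of variable on the line. Ohmoto and Shiota [20] made semialgebraic triangulations $C^1$ by contracting toward strata, and we use their idea. Such a contraction annihilates the normal derivative. Our additional step collapses onto two adjacent simplices, which produces a nonzero normal derivative instead. For other unexpected behaviour of discontinuous gradients, see [4].

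Section 2 fixes the terminology and lists the tools. Section 3 contains the construction, the theorems and some examples.

## 2. Preliminaries

We write $\operatorname{int}A$, $\operatorname{cl}A$ and $\partial A$ for the interior, closure and boundary of $A\subseteq\mathbb R^n$, and $t^{\pm}:=\max\{\pm t,0\}$. Differentiable means Fréchet differentiable. The Clarke subdifferential of a locally Lipschitz function $u$ is denoted by $\partial^o u$. It is the convex hull of the limits of nearby gradients, and it is upper semicontinuous [6].

A function $f$ is *tangentially convex* at $x$ if its one-sided directional derivative $f'(x,\cdot)$ exists and is finite and convex [21]. This derivative is then the support function of a compact convex set $\partial_Tf(x)$, which is $\{\nabla f(x)\}$ when $f$ is differentiable at $x$. Put $I(x):=\{i:g_i(x)=0\}$. A point $x\in K$ is a *KKT point* if

$$0\in\partial_Tf(x)+\sum_{i\in I(x)}\lambda_i\partial_Tg_i(x)\quad\text{for some }\lambda_i\ge0 .$$

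We call (P) *admissible* if $K$ is nonempty and compact, the data are continuous on $\mathbb R^n$ and tangentially convex at each point of $K$, and the Mangasarian-Fromovitz qualification holds:

$$\forall x\in K\ \ \exists d\in\mathbb R^n:\quad g_i'(x,d)<0\ \text{ for all } i\in I(x).\tag{CQ}$$

For one constraint, (CQ) is the non-degeneracy condition. For convex $K$ it follows from Slater's condition and non-degeneracy [25, Remark 3.9].

Let $M(K,f)$ consist of the local minimizers of $f$ on $K$ and the local maximizers of $f$ that lie in $\operatorname{int}K$. Local extrema need not be strict.

**Lemma 2.1.** *Let* (P) *be admissible. Then:*

(i) *every point of $M(K,f)$ is a KKT point;*

(ii) *if $x$ is a KKT point and $x+td\in K$ for all small $t>0$, then $f'(x,d)\ge0$;*

(iii) $K=\operatorname{cl}\operatorname{int}K$.

*Proof.* At a local minimizer $x$, the convex functions $f'(x,\cdot)$ and $g_i'(x,\cdot)$, $i\in I(x)$, are never negative together. By [22, Theorem 21.1], some nontrivial nonnegative combination of them is nonnegative everywhere. By (CQ) the coefficient of $f'(x,\cdot)$ is positive, so $x$ is a KKT point. At an interior local maximizer, $f'(x,\cdot)$ is sublinear and nonpositive, hence zero. This proves (i).

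In (ii) we have $g_i'(x,d)\le0$ for $i\in I(x)$, and the KKT relation gives the claim. For (iii), the direction in (CQ) satisfies $x+td\in\operatorname{int}K$ for small $t>0$. □

Two problems, with feasible sets $K,\tilde K$ and objectives $f,\tilde f$, are *equivalent* if some homeomorphism $h$ of $\mathbb R^n$ satisfies $\tilde K=h^{-1}(K)$ and $\tilde f=f\circ h$ on $\tilde K$. Then $M(\tilde K,\tilde f)=h^{-1}(M(K,f))$. A problem is *tame* if it is equivalent to the minimization of a continuous piecewise linear function over a nonempty compact polyhedron. Polyhedra need not be convex.

**Lemma 2.2.** *Let $K$ be nonempty and compact, let $f|_K$ be continuous, and let both be definable in an o-minimal structure on the real field. Then the problem is tame. This applies in particular to continuous semialgebraic data and to real analytic data, when $K$ is nonempty and compact.*

*Proof.* Take a cube $Q$ centred at $0$ with $K\subset\operatorname{int}Q$, and extend $f|_K$ to a continuous definable function on $Q$ [9, Chapter 8]. The triangulation theorem for functions [7, Theorem 4.5] gives a finite complex $L$ and a definable homeomorphism $\rho:|L|\to Q$ such that $f\circ\rho$ is affine on simplices and $\rho^{-1}(K)$ is a subcomplex. Definably homeomorphic compact polyhedra are piecewise linearly homeomorphic [24]. Composing $\rho$ with such a homeomorphism $Q\to|L|$ gives a homeomorphism of $Q$. Extend it outside $Q$ by positive homogeneity. □

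We need one fact about graphs. A graph with at least three vertices is *2-connected* if deleting any one vertex leaves it connected.

**Lemma 2.3** ([15]). *Let $st$ be an edge of a finite 2-connected graph. The vertices can be ordered with $s$ first and $t$ last so that every other vertex has an earlier neighbour and a later neighbour.*

The last tool is a standard smoothing argument; compare [8].

**Lemma 2.4.** *Let $u$ be locally Lipschitz on an open set $O$, and let $V\subset O$ be finite and nonempty. Let $Y$ be a continuous vector field on $O\setminus V$ such that $\langle\xi,Y(x)\rangle>1/2$ for all $\xi\in\partial^ou(x)$. For each $\varepsilon>0$ there is a locally Lipschitz function $\tilde u$ on $O$, of class $C^\infty$ on $O\setminus V$, with*

$$|\tilde u-u|\le\min\{\varepsilon,\operatorname{dist}(\cdot,V)^2\}\ \text{ on }O,\qquad\langle\nabla\tilde u,Y\rangle>0\ \text{ on }O\setminus V.$$

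*Proof.* Take a locally finite smooth partition of unity $(\chi_i)_{i\ge1}$ on $O\setminus V$ with compact supports. Let $u_i$ be a mollification of $u$ with radius less than $\operatorname{dist}(\operatorname{supp}\chi_i,V)$. If the radius is small enough, then on $\operatorname{supp}\chi_i$ the function $u_i$ satisfies the required error bound and

$$\langle\nabla u_i,Y\rangle>\tfrac14,\qquad |u_i-u|\,|\nabla\chi_i|\,(1+|Y|)\le 2^{-i-3}.$$

Put $\tilde u:=\sum\chi_iu_i$ off $V$ and $\tilde u:=u$ on $V$. We have

$$\nabla\tilde u=\sum\chi_i\nabla u_i+\sum(u_i-u)\nabla\chi_i .$$

Thus $\langle\nabla\tilde u,Y\rangle>1/8$, and $\nabla\tilde u$ is bounded near $V$. □

## 3. Main results

Everything rests on one local construction. Let $S\subset\mathbb R^n$ be a relatively open simplex of dimension $k<n$, with barycentric coordinates $b_0,\dots,b_k$. Let $N$ be the space of vectors orthogonal to $S$. Put

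$$\delta(s):=\Big(\sum_{i=0}^k\frac1{b_i(s)}\Big)^{-1},\qquad T_c:=\{s+v: s\in S,\ v\in N,\ |v|\le c\,\delta(s)\}.$$

The function $\delta$ is smooth and Lipschitz on $S$, and $0<\delta\le\min_ib_i$. Hence $\operatorname{cl}T_c=T_c\cup\operatorname{cl}S$. If $S$ is a point, $T_c$ is a ball.

**Lemma 3.1.** *Let $a_+,a_-\in N$ be either both zero, or both nonzero and not positive multiples of each other. For every $c>0$ there are a nonzero linear form $t$ on $N$ and a Lipschitz semialgebraic homeomorphism $h$ of $\mathbb R^n$ such that:*

(i) *$h$ is the identity on $S$ and outside $T_c$, and it moves points by at most $2c$;*

(ii) *$h$ is a $C^1$ diffeomorphism of $\mathbb R^n\setminus\operatorname{cl}S$;*

(iii) *as $v\to0$ in $N$, locally uniformly in $s\in S$,*

$$h(s+v)=s+t(v)^+a_++t(v)^-a_-+O(|v|^2).\tag{3.1}$$

*If semialgebraicity is not required, $C^1$ can be replaced by $C^\infty$.*

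*Proof.* Put $\lambda(r):=2r-r^2$ and $\beta(r):=r(1-r)^2$ on $[0,1]$, and $\lambda:=1$, $\beta:=0$ on $[1,\infty)$. Both functions are $C^1$, $\lambda$ is nondecreasing, and $|\beta'|\le1$.

We first define a map $\varphi$ of $N$. If $a_\pm=0$, take $\varphi(v):=\lambda(|v|)v$ and any nonzero form $t$.

Otherwise choose an inner product $(\cdot,\cdot)$ on $N$, with norm $\|\cdot\|$, such that $(a_+,a_-)<0$ and $\|a_+-a_-\|=2$. The hypothesis on $a_\pm$ makes this possible. Put

$$e:=\tfrac12(a_+-a_-),\qquad w:=\tfrac12(a_++a_-),\qquad t(v):=(e,v).$$

Then $\|e\|=1$ and $\|w\|^2=1+(a_+,a_-)<1$. Define

$$\sigma(v):=t(v)e+\lambda(\|v\|)\big(v-t(v)e\big),\qquad\psi(v):=v+\beta(\|v\|)w,\qquad\varphi:=\psi\circ\sigma .$$

The map $\sigma$ preserves each hyperplane on which $t$ is constant. It acts there radially, with strictly increasing radius, and its derivative along the hyperplane is positive definite at every $v\ne0$. The map $\psi$ is the identity plus a contraction. So both maps are Lipschitz homeomorphisms of $N$ that fix $0$, are diffeomorphisms off $0$, and are the identity outside the unit ball. Since $\sigma(v)=t(v)e+O(|v|^2)$,

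$$\varphi(v)=t(v)e+|t(v)|w+O(|v|^2)=t(v)^+a_++t(v)^-a_-+O(|v|^2).$$

In both cases, take a small $\kappa>0$ and set

$$h(s+v):=s+\kappa\delta(s)\,\varphi\Big(\frac v{\kappa\delta(s)}\Big)\qquad(s\in S,\ v\in N),$$

with $h$ equal to the identity elsewhere. This is a homeomorphism satisfying (i)–(iii). Its derivative off $\operatorname{cl}S$ is bounded, because $D\varphi$, $\nabla\delta$ and $\varphi(z)-D\varphi(z)z$ are bounded. Hence $h$ is Lipschitz.

For the last assertion use smooth $\lambda,\beta$ with the same values on $[1,\infty)$, where $\lambda$ is nondecreasing and vanishes only at $0$, $|\beta'|\le1$, and $\beta(r)=r$ near $0$. □

The following elementary example shows the kind of point that such maps create.

**Example 3.2.** Let $F(0,0):=0$ and, elsewhere,

$$F(x,y):=\frac{y\,(y^2-x^4)}{y^2+x^4}.$$

Since $|F(x,y)-y|\le x^2$, we have $\nabla F=(0,1)$ on the line $x=0$, including at the origin. For $x\ne0$, write $F=x^2\theta(z)$ with $z=y/x^2$ and $\theta(z)=z(z^2-1)/(z^2+1)$. Then

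$$\nabla F=\big(2x(\theta(z)-z\theta'(z)),\ \theta'(z)\big).$$

This is locally bounded, and it never vanishes because the zeros of $\theta$ are simple. So $F$ is locally Lipschitz, everywhere differentiable and without critical points. Yet its zero set consists of the three curves $y=0$ and $y=\pm x^2$, as at a monkey saddle. The gradient tends to $0$ along a parabola on which $\theta'(z)=0$, so the origin is critical in Clarke's sense. □

We come to the first main theorem.

**Theorem 3.3.** *Let* (P) *be tame, with $K=\operatorname{cl}\operatorname{int}K$. There exist a homeomorphism $h$ of $\mathbb R^n$ and semialgebraic, Lipschitz, everywhere differentiable functions $F,G:\mathbb R^n\to\mathbb R$ such that:*

(i) *$\{G\le0\}=h^{-1}(K)$, and $F=f\circ h$ on this set;*

(ii) *$\nabla G(x)\ne0$ whenever $G(x)=0$, and Slater's condition holds;*

(iii) *the set of KKT points of $\min\{F(x):G(x)\le0\}$ is $h^{-1}(M(K,f))$.*

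*Proof.* We may assume that $K$ is a subcomplex of a triangulated cube $Q$, that $K\subset\operatorname{int}Q$, and that $f$ is affine on the simplices of $K$. We discard the values of $f$ outside $K$ and write $M:=M(K,f)$. Simplices are taken relatively open. After a barycentric subdivision, every simplex whose vertices all lie in $\partial K$ is contained in $\partial K$.

If $f$ is not constant on a simplex $S\subseteq K$, then $S\cap M=\emptyset$. If it is constant, then $S\subseteq M$ or $S\cap M=\emptyset$, because membership is decided by the values of $f$ at the vertices of the simplices of $K$ having $S$ as a face.

Suppose that $S$ and a further vertex $p$ span a simplex $S*p$. Let $a(S,p)$ be the component of $p-s$ orthogonal to $S$; it does not depend on $s\in S$. If $u$ is affine on the closure of $S*p$, let $u_S$ be the affine function that agrees with $u$ on $S$ and is constant in the orthogonal directions. For small $r\ge0$, locally uniformly in $s\in S$, the point $s+r\,a(S,p)$ lies in that closure and

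$$u\big(s+r\,a(S,p)\big)=u(s)+r\big(u(p)-u_S(p)\big).\tag{3.2}$$

*Step 1: preparing the boundary.* Go through the simplices $S\subseteq\partial K$ in order of increasing dimension. Each is a face of an $n$-simplex in $K$, since $K=\operatorname{cl}\operatorname{int}K$, and of an $n$-simplex outside $K$. Subdivide these two by coning from new interior vertices $p_-(S)$ and $p_+(S)$, respectively. If $f$ is constant on $S$ and $S\cap M=\emptyset$, choose the inner simplex and its new vertex so that $f(p_-(S))<f|_S$.

The simplices $S*p_\pm(S)$ survive the later subdivisions. This is clear if their dimension is less than $n$. If it equals $n$, then $S$ is their only facet in $\partial K$, so they are never selected again.

Define $g$ to be $-1$, $0$ or $1$ at a vertex lying in $\operatorname{int}K$, in $\partial K$ or outside $K$, respectively. Extend $g$ affinely over simplices. Then $\{g\le0\}=K$ and $\{g=0\}=\partial K$. For each $S\subseteq\partial K$ put

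$$\alpha_S:=f_S(p_-(S))-f(p_-(S)),\qquad f(p_+(S)):=f_S(p_+(S))+\alpha_S .$$

Set $f:=0$ at the other vertices outside $K$, and extend $f$ affinely over the simplices of $Q$.

*Step 2: choosing the vectors $a_\pm$.* Let $S\not\subseteq\partial Q$ have dimension less than $n$. There are three cases.

(A) $S\subseteq\partial K$. Put $a_\pm:=a(S,p_\pm(S))$. By (3.2), for small $r\ge0$,

$$g(s+ra_\pm)=\pm r,\qquad f(s+ra_\pm)=f(s)\pm\alpha_Sr.\tag{3.3}$$

(B) $S\subseteq\operatorname{int}K$, $f$ is constant on $S$, and $S\cap M=\emptyset$. Then there are simplices $S*p_\pm$ with $f(p_-)<f|_S<f(p_+)$. Take positive multiples $a_\pm$ of $a(S,p_\pm)$ such that

$$f(s+ra_\pm)=f(s)\pm r.\tag{3.4}$$

(C) In all other cases put $a_\pm:=0$.

In cases (A) and (B), the opposite signs in (3.3) and (3.4) show that $a_+$ is not a positive multiple of $a_-$. Let $h_S$ be the map of Lemma 3.1 for these vectors. In case (A) put $h_S^*:=h_S$. In the other cases let $h_S^*$ be the map of Lemma 3.1 for the zero vectors.

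We take $c$ so small that $T_c$ lies in the open star of $S$, that is, in the union of the simplices having $S$ as a face. This is possible because $\min_ib_i$, formed from the barycentric coordinates of the triangulation, extends to a Lipschitz function on $\mathbb R^n$ that is positive exactly on the open star.

*Step 3: composing the maps.* List the simplices of Step 2 as $S_1,\dots,S_q$. Those not in $\partial K$ come first, by decreasing dimension, followed by those in $\partial K$, by decreasing dimension. Each simplex then precedes its proper faces. For $0\le j\le q$ define

$$H_j:=h_{S_1}\circ\dots\circ h_{S_j},\qquad F_j:=f\circ H_j,\qquad G_j:=g\circ h^*_{S_1}\circ\dots\circ h^*_{S_j},$$

and $Z_j:=\partial Q\cup\bigcup_{i>j}S_i$. The set $Z_j$ is closed, and $F_j,G_j$ are Lipschitz and semialgebraic on $Q$.

In cases (B) and (C) the open star lies in $\operatorname{int}K$ or outside $K$, so $h_S$ and $h_S^*$ preserve the sign of $g$. In case (A) the two maps coincide. By the choice of order, $G_j$ therefore has the same sign as $g\circ H_j$.

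We prove the following by induction on $j$.

> At every $x\in Q\setminus Z_j$, the functions $F_j$ and $G_j$ are differentiable. If $G_j(x)=0$, then $\nabla G_j(x)\ne0$. If $G_j(x)\le0$, then $x$ is a KKT point for $(F_j,G_j)$ if and only if $H_j(x)\in M$.

For $j=0$ the point $x$ lies in an $n$-simplex, where $f$ is affine and $g\neq0$, so the statement holds. Assume it for $j-1$. Put $S:=S_j$ and $k:=\dim S$.

First let $x\notin Z_{j-1}$. The maps $h_S$ and $h_S^*$ fix $Z_{j-1}$ pointwise and are diffeomorphisms of its complement. In case (A) both functions are composed with the same diffeomorphism, so the chain rule preserves the statement. In the other cases $\partial K\subseteq Z_{j-1}$. The constraint is then inactive, the KKT condition reads $\nabla F_j(x)=0$, and the chain rule applies again.

Now let $x\in S$. We claim that all the earlier maps fix the points $s+ra_\pm$ for $s\in S$ near $x$ and small $r\ge0$. These points lie in the $(k+1)$-skeleton. Let $i<j$.

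- If $\dim S_i\ge k+1$, then $h_{S_i}$ and $h_{S_i}^*$ fix that skeleton pointwise.
- If $\dim S_i\le k$, then neither of $S_i$ and $S$ is a face of the other. So $x$ lies outside the closure of the tube of $S_i$, and both maps are the identity near $x$.

This proves the claim. In particular $H_j(x)=x$.

Since $F_{j-1}$ and $G_{j-1}$ are Lipschitz, (3.1), (3.3) and (3.4) give the following expansions near $x$, each with error $O(|v|^2)$:

| case | $F_j(s+v)$ | $G_j(s+v)$ |
|---|---|---|
| (A) | $f(s)+\alpha_S\,t(v)$ | $t(v)$ |
| (B) | $f(s)+t(v)$ | $g(s)$ |
| (C) | $f(s)$ | $g(s)$ |

All entries are affine in $s+v$, so $F_j$ and $G_j$ are differentiable at $x$.

In case (A), $\nabla G_j(x)\ne0$, and $x$ is a KKT point exactly when $f$ is constant on $S$ and $\alpha_S\le0$. By the choice of $p_-(S)$, this happens exactly when $S\subseteq M$. In case (B), $\nabla F_j(x)\ne0$ and $x\notin M$. In case (C) with $S\subseteq\operatorname{int}K$, the gradient of $F_j$ vanishes exactly when $f$ is constant on $S$, and this means $S\subseteq M$ because (B) is excluded. The induction is complete.

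Finally put $h:=H_q$. Choose a semialgebraic $C^1$ function $\chi:\mathbb R^n\to[0,1]$, supported in $\operatorname{int}Q$ and equal to $1$ near $h^{-1}(K)$. The functions $F:=\chi F_q$ and $G:=\chi G_q+1-\chi$ satisfy (i)–(iii). □

**Remark 3.4.** By Lemma 2.1, the hypothesis $K=\operatorname{cl}\operatorname{int}K$ is necessary, and no equivalent admissible problem has fewer KKT points than those in (iii). If $K$ is a polyhedron and $f$ is piecewise linear, the proof gives a Lipschitz $h$ as close to the identity as we wish. Note also that $K$ need not be a manifold with boundary, as it would be if $G$ were $C^1$. For instance, it may consist of two cubes sharing a vertex.

**Corollary 3.5.** *For a tame problem* (P), *the following are equivalent.*

(a) (P) *is equivalent to an exact admissible problem.*

(b) (P) *is equivalent to an exact problem with one non-degenerate constraint and with semialgebraic, Lipschitz, everywhere differentiable data.*

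(c) *$K=\operatorname{cl}\operatorname{int}K$, and every point of $M(K,f)$ is a global minimizer.*

*Proof.* Lemma 2.1 gives (a)⇒(c), Theorem 3.3 gives (c)⇒(b), and (b)⇒(a) is clear. □

**Example 3.6.** Minimize $x_2$ over the annulus $1\le x_1^2+x_2^2\le4$. The KKT points are $(0,-2)$ and $(0,1)$, while $M(K,f)=\{(0,-2)\}$. The annulus is not contractible, so every equivalent smooth problem with independent active gradients has a second KKT point [12]. Theorem 3.3 gives an equivalent differentiable problem with only one. □

**Example 3.7.** Tameness cannot be omitted from Corollary 3.5. Let $K$ be the closure of $\{(x,y):0<x\le1,\ |y-\sin(1/x)|\le x\}$, and let $f(x,y)=-x$. Condition (c) holds. However, no path in $K$ joins $(0,0)$ to $\operatorname{int}K$, so no equivalent problem satisfies (CQ). □

We now keep the variables and the constraints fixed, and allow any continuous objective. The next lemma removes shallow local extrema from a function on a triangulation. Filling pits and cutting peaks is a familiar device in topological simplification; see [1] for surfaces.

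**Lemma 3.8.** *Let $P\subset\mathbb R^n$ be a triangulated compact polyhedron, let $f_0$ be a function on its vertices with least value $c$, and let $\varepsilon>0$. Suppose that every vertex $v$ is joined*

- *to a vertex of value $c$ by an edge path on which $f_0\le f_0(v)+\varepsilon$, and*
- *to a vertex of $\partial P$ by an edge path on which $f_0\ge f_0(v)-\varepsilon$.*

*Then there is a function $u$ on the vertices, with $|u-f_0|\le2\varepsilon$, such that:*

(i) *adjacent vertices have different values;*

(ii) *every vertex outside $\partial P$ has a higher neighbour;*

(iii) *every vertex with no lower neighbour has value $c$.*

*If $P$ is connected and $f_0$ is constant, only one vertex has no lower neighbour.*

*Proof.* Let $f_1(v)$ be the least value of $\max f_0$ over edge paths from $v$ to $\{f_0=c\}$. Let $f_2(v)$ be the greatest value of $\min f_1$ over edge paths from $v$ to $\partial P$. Then

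$$f_0\le f_1\le f_0+\varepsilon,\qquad\max\{c,f_0-\varepsilon\}\le f_2\le f_1 .$$

A *plateau* of a function is a connected component of the subgraph induced on one of its level sets.

Along an optimal path defining $f_1(v)$ we have $f_1\le f_1(v)$. So every plateau of $f_1$ above level $c$ has a lower neighbour, and every vertex is joined to level $c$ by a path on which $f_1$ is nonincreasing. In the same way, every plateau of $f_2$ meets $\partial P$ or has a higher neighbour.

If $v,w$ are adjacent and $f_1(w)\le f_1(v)$, then $f_2(v)\ge\min\{f_1(v),f_2(w)\}=f_2(w)$. The paths just found are thus nonincreasing for $f_2$ as well. Hence every plateau of $f_2$ above level $c$ has a lower neighbour.

Fix a plateau $W$ of $f_2$. Let $W^+$ consist of its vertices that lie in $\partial P$ or have a higher neighbour. If $W$ is above level $c$, let $W^-$ consist of its vertices that have a lower neighbour. Otherwise let $W^-$ consist of one arbitrary vertex of $W$. Both sets are nonempty. Add two adjacent vertices $s,t$ to $W$, and join $s$ to $W^-$ and $t$ to $W^+$.

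This graph is 2-connected. Deleting $s$ or $t$ leaves it connected. Suppose that deleting $x\in W$ leaves a component $U$ containing neither $s$ nor $t$. Then the vertices of $U$ lie in $\operatorname{int}P$, and all their neighbours in $P$ belong to $U\cup\{x\}$. A vertex of $U$ farthest from $x$ is interior to the convex hull of its neighbours. It therefore has a neighbour still farther from $x$, a contradiction.

Order the graph by Lemma 2.3, and let $\nu$ number the vertices of $W$ in this order, starting from $0$. Do this for every plateau, and put $u:=f_2+\eta\nu$ with $\eta>0$ small. Then (i) and (ii) hold. The vertices with no lower neighbour are the first vertices of the plateaus at level $c$. This gives the remaining assertions. □

Call $K$ *strongly Lipschitz* if $K=\{\gamma\le0\}$ for some locally Lipschitz $\gamma$ with $0\notin\partial^o\gamma(x)$ whenever $\gamma(x)=0$. Such a set is locally the region on one side of a Lipschitz graph, and $\partial K=\{\gamma=0\}$. Convex bodies are strongly Lipschitz. So are the sets defined by $C^1$ or Clarke regular constraints under (CQ), with $\gamma=\max_ig_i$.

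**Theorem 3.9.** *Let the $g_i$ be continuous, tangentially convex at each point of $K$, and satisfy* (CQ). *Let $K$ be nonempty, compact and strongly Lipschitz. For a continuous $f:K\to\mathbb R$, the following are equivalent.*

(a) *$f$ is a uniform limit on $K$ of objectives for which the problem is admissible and exact.*

(b) *The same holds with objectives that are Lipschitz, everywhere differentiable, and $C^\infty$ outside a finite set.*

(c) *For every $r\in\mathbb R$, each component of $\{x\in K:f(x)<r\}$ contains a global minimizer of $f$, and each component of $\{x\in K:f(x)>r\}$ meets $\partial K$.*

*Proof.* Put $\mu:=\min_Kf$. Since $K$ is locally path connected, the components in (c) are relatively open and path connected. The implication (b)⇒(a) is clear.

(a)⇒(c). The first half is the argument used for weakly global functions in [13]. Suppose that a component $U$ of $\{f<r\}$ contains no global minimizer. Then $\mu<\min_{\operatorname{cl}U}f<r$, and $f=r$ on $\operatorname{cl}U\setminus U$. Any continuous $F$ close enough to $f$ thus has a local minimizer in $U$ that is not global.

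Suppose next that a component $U$ of $\{f>r\}$ misses $\partial K$. Then $U$ is open and bounded in $\mathbb R^n$, and $f=r$ on $\partial U\neq\emptyset$. Any continuous $F$ close enough to $f$ has a local maximizer in $U$ whose value exceeds the values of $F$ on $\partial U$. In both cases Lemma 2.1(i) contradicts (a).

(c)⇒(b). Fix $\varepsilon>0$. Choose $\eta>0$ such that $|f(x)-f(y)|<\varepsilon/2$ whenever $x,y\in K$ and $|x-y|\le2\eta$.

*Step 1: retracting onto a polyhedron.* A partition of unity gives a compactly supported smooth field $X$ such that $\langle\xi,X(x)\rangle\ge2$ for all $x$ near $\partial K$ and all $\xi\in\partial^o\gamma(x)$. Let $\Phi_t$ be its flow, and let $B$ be an open ball containing $K$. For small $a>0$, the compact set $A:=\{x\in\operatorname{cl}B:|\gamma(x)|\le3a\}$ lies in $B$ and in that neighbourhood of $\partial K$. We also require $6a\le\varepsilon$ and $3a\sup|X|\le\eta$.

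Mollify $\gamma$ and interpolate the result on a fine regular triangulation. This gives a piecewise linear $\gamma_1$ with $|\gamma_1-\gamma|<a$ on $B$, and with $\langle\xi,X(x)\rangle\ge1$ for $x\in A$ and $\xi\in\partial^o\gamma_1(x)$. Put

$$P:=\{x\in B:\gamma_1(x)\le-a\},\qquad O:=\{x\in B:\gamma(x)<a\}.$$

Then $P$ is a compact polyhedron in $\operatorname{int}K$, the open set $O$ contains $K$, and $O\setminus\operatorname{int}P\subseteq\operatorname{int}A$.

Inside $A$, both $\gamma$ and $\gamma_1$ decrease at rate at least $1$ along the backward flow. So the backward trajectory of $x\in O\setminus P$ stays in $O$ until it reaches $\partial P$, at a time $\tau(x)\le3a$. Put $\tau:=0$ on $P$ and $\pi(x):=\Phi_{-\tau(x)}(x)$. The bound on the rate makes $\tau$ and $\pi$ locally Lipschitz. Moreover $|\pi(x)-x|\le\eta$ and $\pi(\partial K)\subseteq\partial P$.

*Step 2: removing the extrema.* Triangulate $P$ with mesh at most $\eta$, and let $V$ be the vertex set. By (c), each $v\in V$ is joined in $K$ to a global minimizer by a path on which $f<f(v)+\varepsilon/2$. It is also joined to $\partial K$ by a path on which $f>f(v)-\varepsilon/2$.

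Apply $\pi$ to these paths and replace them by simplicial approximations. The resulting edge paths show that $f_0:=\max\{f,\mu+\varepsilon\}$ satisfies the hypotheses of Lemma 3.8 with $c=\mu+\varepsilon$. Extend the function $u$ of that lemma affinely over the simplices of $P$, and then to $O$ by

$$u(x):=u(\pi(x))+\tau(x).$$

We have $|u-f|\le3\varepsilon$ on $V$, and hence $|u-f|\le4\varepsilon$ on $K$.

*Step 3: smoothing away from the vertices.* On $O\setminus P$ the function $u$ grows at unit rate along the flow. Thus $\langle\xi,X(x)\rangle=1$ there for all $\xi\in\partial^ou(x)$.

Let $x\in P\setminus V$, and let $S$ be the open simplex containing $x$. By Lemma 3.8(i), there is a vector $d$ parallel to $S$ along which $u$ has slope $1$. Every simplex near $x$ has $S$ as a face. So for $z$ near $x$ and all sufficiently small $|r|$,

$$u\big(\Phi_{\tau(z)}(\pi(z)+rd)\big)=u(z)+r .$$

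If $u$ is differentiable at $z$, it follows that $\langle\nabla u(z),D\Phi_{\tau(z)}(\pi(z))d\rangle=1$. Letting $z\to x$ gives $\langle\xi,d\rangle=1$ for all $\xi\in\partial^ou(x)$.

A partition of unity now gives a field $Y$ as in Lemma 2.4, with $Y=X$ on $\partial K$. Let $\tilde u$ be the function provided by that lemma. At points of $V$ it has the same values and directional derivatives as $u$.

*Step 4: treating the vertices.* Let $V_0$ be the set of vertices with no lower neighbour. At $v\in V\setminus V_0$, the derivative of $\tilde u$ toward a lower neighbour is negative. There is also a direction with positive derivative: toward a higher neighbour if $v\notin\partial P$, and $X(v)$ if $v\in\partial P$. Rescale these two directions to vectors $a_\pm$ with $\tilde u'(v,a_\pm)=\pm1$. At $v\in V_0$ take $a_\pm=0$.

Apply the $C^\infty$ form of Lemma 3.1 in small disjoint balls about the vertices, all contained in $\operatorname{int}K$. Let $h$ be the resulting homeomorphism and put $F:=\tilde u\circ h$. If the balls are small, $|F-f|\le6\varepsilon$ on $K$. Since $\tilde u$ is locally Lipschitz, (3.1) gives

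$$F(v+z)=F(v)+t(z)+o(|z|)\ \ (v\in V\setminus V_0),\qquad F(v+z)=F(v)+O(|z|^2)\ \ (v\in V_0).$$

So $F$ is differentiable on $O$ and smooth off $V$, and its set of critical points is $V_0$.

At $x\in\partial K$, the direction $-X(x)$ enters $K$ and $\langle\nabla F(x),-X(x)\rangle<0$. By Lemma 2.1(ii), the KKT points are therefore exactly the points of $V_0$. They all have the value $\mu+\varepsilon$. A global minimizer of $F$ on $K$ exists and is a KKT point, so the problem is exact. Multiplying $F$ by a smooth cutoff equal to $1$ near $K$ gives a Lipschitz function on $\mathbb R^n$. □

**Corollary 3.10.** *Under the hypotheses of Theorem 3.9, suppose that $K$ is connected. Then some Lipschitz, everywhere differentiable objective has exactly one KKT point on $K$.*

*Proof.* Apply the construction to $f=0$. The polyhedron $P=\pi(K)$ is connected, so $V_0$ is a single point by Lemma 3.8. □

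**Example 3.11.** In Theorem 3.9(b), "everywhere differentiable" cannot be replaced by "$C^1$". Let $K$ be the disc of radius $3$ about the origin, and let $f(x,y)=(x^2-1)^2+y^2$. The only local minimizers are $(\pm1,0)$ and there is no interior local maximizer, so (c) holds.

Let $F$ be $C^1$ with $|F-f|\le1/4$ on $K$. Then $F(\pm1,0)\le1/4$, and $F\le5/4$ on the segment joining these points. Also $F\ge3/4$ on $K\cap\{x=0\}$, and $F>7$ on $\partial K$. The mountain pass theorem gives an interior critical point with value in $[3/4,5/4]$, and this point is not a minimizer. □

For Morse functions, the perturbation that removes the saddle points can also have a small gradient.

**Theorem 3.12.** *Let $\mathcal M$ be a closed smooth Riemannian manifold of positive dimension, let $f$ be a $C^\infty$ Morse function on it, and let $\varepsilon>0$. There is a homeomorphism $h$, within $\varepsilon$ of the identity, such that $F:=f\circ h$ has the following properties:*

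(i) *$F$ is Lipschitz, everywhere differentiable, and $C^\infty$ outside a finite set;*

(ii) $\sup|F-f|+\sup|\nabla F-\nabla f|<\varepsilon$;

(iii) *the critical points of $F$ are exactly the local extrema of $f$.*

*In particular, if $\mathcal M$ is connected, it carries a function satisfying* (i) *with exactly two critical points.*

*Proof.* In a Morse chart at a saddle point $p$ we have $f=f(p)+q$, where $q$ is an indefinite quadratic form with diagonal coefficients $\pm1$. Choose a radial homeomorphism $\rho$ that is a smooth diffeomorphism off $0$, equals $x/\sqrt{|x|}$ near $0$, and is the identity for $|x|\ge1$. Near $0$ we have $q(\rho(x))=q(x)/|x|$, which is Lipschitz and positively homogeneous of degree one.

Take coordinate vectors $a_\pm$ with $q(a_\pm)=\pm1$. Let $h_0$ be the $C^\infty$ form of the map in Lemma 3.1 for $S=\{0\}$ and $c=1$, and put $h_1:=\rho\circ h_0$. By (3.1),

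$$q(h_1(x))=t(x)+O(|x|^2).$$

Thus $q\circ h_1$ is locally Lipschitz, differentiable and without critical points, and it equals $q$ for $|x|\ge1$.

Put $h_r(x):=rh_1(x/r)$. Then $q(h_r(x))=r^2q(h_1(x/r))$. On the ball of radius $r$, both this function and $q$ are $O(r^2)$ and have gradients $O(r)$. Outside that ball they agree. Using $h_r$ with small $r$ at each saddle point proves (i)–(iii).

Finally, a closed connected manifold has a Morse function with only one local minimum and one local maximum [19]. □

To sum up, every admissible problem satisfies the inclusions

$$\{\text{global minimizers}\}\ \subseteq\ M(K,f)\ \subseteq\ \{\text{KKT points}\}.$$

Equivalence preserves the first two sets. For smooth data, topology often forces the second inclusion to be strict. For tame admissible problems it can always be made an equality once gradients are allowed to be discontinuous. No algorithmic gain is claimed, since a removed saddle point can remain Clarke critical, as in Example 3.2.
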